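# Adding Fisher randomization confidence distributions: finite-sample fusion of experiments without a common effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-value function of the Fisher randomization test (FRT) is a confidence distribution, and such functions can be combined across independent experiments that share one treatment effect. This paper removes the requirement of a shared effect. We show that the confidence distributions generated by the FRT with a sum statistic have a reversal symmetry, which allows them to be added like posterior distributions. This leads to three results.

(i) For any weighted average or contrast of the effects, the resulting interval has error at most $\gamma+2(1-\gamma)\alpha$ in each tail. Here $\alpha$ is the nominal error and $1/\gamma$ is the number of possible assignments in the smallest experiment.

(ii) The bound is sharp, and no method with finite limits can guarantee an error below $\gamma$.

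(iii) For completely randomized experiments, a second interval has full nominal coverage in every finite sample and, to first order, the length of the oracle interval.

The guarantees require no bounds on the outcomes and do not depend on the number of experiments.

## 1 Introduction

The Fisher randomization test (FRT) needs no model for the outcomes, and its guarantees hold at every sample size. This makes it a natural tool for multi-site trials and meta-analyses, which consist of many independent and often small experiments. Luo et al. (2021) showed that the $p$-value function of the FRT is, up to discreteness, a confidence distribution (CD). Using the recipes of Singh et al. (2005) and Xie et al. (2011), they combined such functions into one interval with guaranteed coverage. Their combination tests the same sharp null in every experiment, so it requires the effect to be the same everywhere. In practice the effects $\theta_1,\dots,\theta_M$ of $M$ experiments differ, and the target is a weighted average or a contrast
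$$\psi=\sum_{j=1}^M a_j\theta_j .$$
Three questions then arise.

The first is whether the individual CDs can be fused into a CD for $\psi$. If they were posterior distributions, one would draw from each and add the draws. This is Fisher's (1935) treatment of the Behrens–Fisher problem, and it underlies the melded intervals of Fay et al. (2015). However, CDs do not in general obey the calculus of probability (Balch et al., 2019; Martin, 2024). Example 1 below shows that the coverage of this recipe can tend to zero.

The second concerns the number of experiments, since a hypothesis about $\psi$ leaves $M-1$ nuisance effects. Maximizing a $p$-value over them (Berger and Boos, 1994; Ding et al., 2016) requires a search in $M-1$ dimensions. Bonferroni intervals do not shrink as $M$ grows, and eventually become infinite. Normal approximations and studentized FRTs (Liu and Yang, 2020; Wu and Ding, 2021) are justified only asymptotically. Recent finite-sample methods require binary or bounded outcomes (Li et al., 2025; Freidling, 2026; Sudijono et al., 2026). For experiments with identical layouts, an exact test can be obtained by matching units across experiments at random (Scheffé, 1943; Salmaso, 2003). Its answer depends on the matching, and it has the degrees of freedom of a single experiment.

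The third is the price of a finite-sample guarantee. How large must each experiment be, and how much longer than the oracle interval must a valid interval be?

In this paper we answer these questions when the effect is constant within each experiment and arbitrary across experiments. The contributions are as follows.

(i) We identify a property of FRT-based CDs, called reversibility, that general CDs lack.

(ii) We show that the product of any number of reversible CDs is calibrated on every convex hypothesis, up to a factor two and a term determined by the smallest experiment alone.

(iii) We show that this bound is sharp.

(iv) For completely randomized designs, we show that full coverage costs nothing to first order, essentially whenever a finite interval exists. At the 95% level, eight units per balanced experiment are enough, and six are not.

The factor two comes from the tournament argument of Barber et al. (2021). The closest earlier use of that argument is by Guan (2024), who tests one regression coefficient under exchangeable errors using regressions augmented with permuted covariates. Sudijono et al. (2026) apply it to the FRT with binary outcomes. Two further ingredients are needed here. One is the observation that the ordinary $p$-value function already has the symmetry that the argument requires. The other is a spectral bound that keeps the discreteness of the experiments from accumulating. It is the inequality behind Hoffman's bound, as used for product graphs by Alon et al. (2004).

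Section 2 reviews the FRT and CDs, and Section 3 introduces reversibility. Section 4 gives the fusion theorem and its sharpness. Section 5 studies the width of the fused interval, and Section 6 removes the factor two. Section 7 contains concluding remarks. Proofs are in the supplementary materials.

## 2 Fundamentals

### 2.1 The FRT in the potential outcomes model

Consider $N$ units with fixed real potential outcomes $Y_i(1)$ and $Y_i(0)$. The assignment $W$ is uniform on a set $\Omega\subset\{0,1\}^N$ of size $m\ge2$. This covers completely randomized designs (CRDs), block designs, matched pairs and rerandomization. All probabilities refer to the randomization.

We assume that $Y_i(1)-Y_i(0)=\theta$ for all $i$. Writing $y_i=Y_i(0)$, the outcome vector observed under assignment $w$ is $Y(w)=y+\theta w$.

Let $\mathbf Y^{\rm imp}_t$ be the table of potential outcomes imputed under the hypothesis $\theta=t$, and let $W^{\rm rep}$ be a fresh draw from the design. For a test statistic $T$, the one-sided $p$-value function is
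$$p^{L+}(t)=P\{T(\mathbf Y^{\rm imp}_t,W^{\rm rep})\ge T(\mathbf Y^{\rm imp}_t,W)\mid W\}.$$

### 2.2 Confidence distributions

An exact CD is a data-dependent distribution function $H$ such that $H(\theta)$ is uniform on $[0,1]$. Following Luo et al. (2021), a data-dependent function $H$ is a *lower CD* if $P\{H(\theta)\le\beta\}\le\beta$ for all $\beta\in(0,1)$. The function $p^{L+}$ is a lower CD. Even exactness does not justify adding CDs.

**Example 1.** Let $Z_1,\dots,Z_M$ be independent standard normal variables. Put $s_j=2$ if $Z_j>0$ and $s_j=1$ otherwise, and let $x_j=\theta_j+s_jZ_j$. Each $H_j(t)=\Phi\{(t-x_j)/s_j\}$ is an exact CD. The average of independent draws from $H_1,\dots,H_M$ is normal with mean $\bar x$ and variance at most $4/M$. But $\bar x-\bar\theta\to(2\pi)^{-1/2}$, so every central interval of fixed level has coverage tending to zero.

## 3 Connecting the FRT to reversible CDs

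The following definition is stated for a possibly vector-valued effect, so that it also covers experiments with several arms.

**Definition 1 (Reversible CD).** Suppose that a symmetric relation on $\Omega$ gives every assignment the same number $(1-\gamma)m\ge1$ of *partners*. Let $\xi(w,w')$ be a statistic computed from $Y(w)$, $w$ and $w'$, such that
$$\xi(w,w')+\xi(w',w)=2\theta\quad\text{whenever $w$ and $w'$ are partners.}\tag{1}$$
Let $W'$ be uniform among the partners of $W$. The conditional law $H$ of $\xi(W,W')$ given $W$ is called a *reversible CD with resolution $\gamma$*.

Consider the sum statistics
$$T(\mathbf Y,w)=\sum_{i=1}^N w_i\,\varphi_i\!\left(\frac{Y_i(1)+Y_i(0)}2\right),\tag{2}$$
where each $\varphi_i$ is a fixed increasing bijection of the real line. The scores may damp outliers or subtract a prediction based on covariates. When every assignment treats the same number of units, the choice $\varphi_i(u)=u$ gives the same test as the difference in means.

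**Proposition 1.** For the statistic (2),
$$p^{L+}(t)=\frac1m+\Big(1-\frac1m\Big)H(t),\tag{3}$$
where $H$ is the distribution function of a reversible CD. Any two distinct assignments are partners, so $\gamma=1/m$. For the difference in means with a fixed number of treated units,
$$\xi(w,w')=\frac1k\sum_{i=1}^N(w_i-w_i')Y_i(w),\tag{4}$$
where $k$ is the number of units treated under $w$ but not under $w'$.

Thus $H$ can be read off the $p$-value function. Representations like (4) are classical tools for inverting randomization tests (Hartigan, 1969; Tritchler, 1984; Zhu and Liu, 2023). What matters here is the identity (1).

**Example 2.** Let $y=(0,1,3,7)$, $\theta=2$, $w=(1,1,0,0)$ and $w'=(1,0,0,1)$. Under $w$ we observe $(2,3,3,7)$, so $\xi(w,w')=3-7=-4$. Under $w'$ we observe $(2,1,3,9)$, so $\xi(w',w)=9-1=8$. The two values average to $\theta$.

**Remark 1 (Several arms).** Suppose that $Y(w)=y+X(w)\theta$ for a known matrix $X(w)$ and a vector $\theta$. Put $D=\{X(w)-X(w')\}/2$, and call $w$ and $w'$ partners if $D$ has full column rank. Then $\xi=(D^\top D)^{-1}D^\top Y(w)$ satisfies (1), because $Y(w)-Y(w')=2D\theta$. In a multi-arm CRD with arm indicators $X(w)$, all assignments have equally many partners by symmetry. The results of Section 4.1 therefore apply to multi-arm and factorial experiments.

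## 4 Fusing experiments with different effects

### 4.1 The fusion theorem

Consider $M$ independent experiments with reversible CDs $H_1,\dots,H_M$ and resolutions $\gamma_1,\dots,\gamma_M$. Their designs, sizes, statistics and outcomes may all differ. Put
$$\gamma=\max_j\gamma_j,\qquad H=H_1\otimes\dots\otimes H_M,$$
and let $\xi=(\xi_1,\dots,\xi_M)$ be a draw from $H$. Write $\theta=(\theta_1,\dots,\theta_M)$ and $\psi=a^\top\theta$, where $a$ is fixed. Define
$$H_a(t)=P(a^\top\xi\le t\mid\text{data}),$$
$$\ell(\alpha)=\inf\{t:H_a(t)>\alpha\},\qquad u(\alpha)=\sup\{t:P(a^\top\xi\ge t\mid\text{data})>\alpha\}.$$

**Theorem 1.** The following hold for every $M$, all outcomes and effects, and $0\le\alpha<1/2$.

(a) If $C$ is a fixed convex set that does not contain $\theta$, then
$$P\{H(C)\ge1-\alpha\}\le\gamma+2(1-\gamma)\alpha.\tag{5}$$

(b) Each of $P\{\ell(\alpha)>\psi\}$ and $P\{u(\alpha)<\psi\}$ is at most $\gamma+2(1-\gamma)\alpha$.

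(c) The function $p_c^{L+}(t)=\min\{1,\ \gamma+2(1-\gamma)H_a(t)\}$ is a lower CD for $\psi$.

**Implications of Theorem 1 and some remarks**

1. *Guaranteed coverage.* For $\gamma\le\beta<1/2$, take $\alpha=(\beta-\gamma)/\{2(1-\gamma)\}$. Then $[\ell(\alpha),u(\alpha)]$ covers $\psi$ with probability at least $1-2\beta$. Only the $M$ individual $p$-value functions are needed. Part (c) has the same form as (3), apart from the factor two.

2. *Discreteness does not accumulate.* Each function (3) places mass $1/m_j$ at $-\infty$. If these functions were convolved directly, 1000 balanced experiments of ten units would place mass $0.98$ there. Theorem 1 charges only $\gamma=1/252$.

3. *Nonlinear targets.* For a convex function $f$, the upper $\alpha$-quantile of $f(\xi)$ is an upper limit for $f(\theta)$ with the same error bound. This gives upper limits for the range or the standard deviation of the effects.

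4. *Monte Carlo.* The $r$th smallest of $K$ independent draws from $H_a$ exceeds $\psi$ with probability at most $\gamma+2(1-\gamma)r/(K+1)$. No allowance for simulation error is needed.

5. *Estimated weights.* Suppose that the scalar effects are all equal. Then (b) also holds for data-dependent weights that sum to one and are unchanged when $W$ and $W'$ are interchanged. An example is inverse-variance weights computed from the variation within the four cells defined by $(W_i,W_i')$ in each experiment.

6. *Effects that vary within experiments.* For the difference in means and $a_j\ge0$, the bound for $\ell(\alpha)$ holds under arbitrary unit-level effects $\tau_{ij}$, with $\psi$ replaced by $\sum_ja_j\max_i\tau_{ij}$. This extends the bounded-null interpretation of Caughey et al. (2023).

### 4.2 Sharpness of the bound

The next result concerns two-arm experiments, for which $\gamma=\max_j1/m_j$.

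**Theorem 2.** (a) Let $m\ge2$ and $1\le s\le m$ be integers, $\alpha=(s-1)/\{2(m-1)\}$ and $\epsilon>0$. There are experiments with $\gamma=1/m$, all analyzed by the difference in means, and weights $a$ such that
$$P\{H_a(\psi)\le\alpha+\epsilon\}\ge\gamma+2(1-\gamma)\alpha-\epsilon .$$

(b) Fix any designs and any nonzero weights. Let $L$ be any lower limit for $\psi$, possibly randomized, that is finite with probability one. Then the supremum of $P(L>\psi)$ over outcomes and effects is at least $\gamma$.

By Theorem 1(b) with $\alpha=0$ and Theorem 2(b), a finite lower limit with error at most $\beta$ exists **if and only if** $\beta\ge\max_j1/m_j$. The number of nuisance effects plays no role.

The designs in part (a) are special, but the constant two is also needed for ordinary ones.

**Example 3.** Take $M$ balanced CRDs of size $N$, with zero effects and $a_j=1$. In each, let one unit have outcome 1 and the rest have outcome 0. As $N\to\infty$, the probability of $\{H_a(0)\le\alpha\}$ has lower limit at least $(M+1)/2^M$ for every $\alpha>(M+3)/2^{M+1}$. The ratio of these two numbers tends to 2 as $M$ grows. For $M=8$, the uncorrected 2.5% limit has limiting error at least 3.5%.

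## 5 Width of the fused interval

In this section and the next, experiment $j$ is a CRD analyzed by the difference in means $\hat\theta_j$. It has $N_{1j}\ge2$ treated and $N_{0j}\ge2$ control units, and we put $N_j=N_{1j}+N_{0j}$ and $h_j=N_{1j}N_{0j}/N_j$. Let $S_j^2$ and $R_j$ be the variance (with divisor $N_j-1$) and the range of its control potential outcomes. Define
$$\hat\psi=\sum_ja_j\hat\theta_j,\qquad \sigma_j^2=\frac{a_j^2S_j^2}{h_j},\qquad\sigma^2=\sum_j\sigma_j^2=\operatorname{Var}(\hat\psi),\qquad B=\max_j\frac{|a_j|R_j}{h_j}.$$

The number $B$ is the most that $\hat\psi$ can change when one treated and one control unit trade places. The condition $B/\sigma\to0$ says that no unit dominates. It can hold with a few large experiments or with many small ones.

Let $k_j$ be the count in (4), whose law depends only on the design. Put
$$c_j=2h_jE(1/k_j)-1,\qquad\sigma_c^2=\sum_jc_j\sigma_j^2,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

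**Proposition 2.** (a) The CD $H_a$ has mean $\hat\psi$, and its variance has expectation $\sigma_c^2$. Moreover $1-2/m_j\le c_j\le\min(3,\,1+6/h_j)$.

(b) For $0<\alpha<1/2$, $E\{u(\alpha)-\ell(\alpha)\}\le2\sigma\sqrt{3/\alpha}$.

(c) Along any sequence of studies with $B/\sigma\to0$, the ratio $(\hat\psi-\psi)/\sigma$ is asymptotically standard normal, and
$$\sup_t\big|H_a(t)-\Phi\{(t-\hat\psi)/\sigma_c\}\big|\to0\quad\text{in probability.}$$

So the interval shrinks at the rate of the standard error. When no unit dominates and all arms are large, its coverage at the uncorrected level is asymptotically nominal. Table 1 compares the guaranteed 95% interval with the oracle interval $\hat\psi\pm1.96\sigma$.

**Table 1.** Balanced experiments of equal size, in the limit $B/\sigma\to0$.

| Units per experiment | $\gamma$ | $\sigma_c/\sigma$ | Length relative to oracle |
|---|---|---|---|
| 10 | $1/252$ | 1.134 | 1.33 |
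| 20 | $1/184756$ | 1.062 | 1.21 |
| $\to\infty$ | 0 | 1 | 1.14 |

## 6 Removing the factor two

We now show that the excess length in Table 1 is not intrinsic to the problem. Let $s_j^2$ be the pooled within-arm variance of experiment $j$, with divisor $N_j-2$. Let $\rho_j$ be the sum of its two within-arm ranges, which is also the width of the support of $H_j$. Put
$$\hat\sigma^2=\sum_j\frac{a_j^2s_j^2}{h_j},\qquad\hat B=\max_j\frac{|a_j|\rho_j}{h_j}.$$

**Theorem 3.** Let $\gamma/(1-\gamma)<\alpha<1/2$ and
$$\Lambda=\frac{14(1+z_\alpha)}{\alpha\sqrt{\alpha-\gamma-\alpha\gamma}} .$$
For every $M$, all weights, and all outcomes and effects, each endpoint of
$$\hat\psi\pm\big(z_\alpha\hat\sigma+\Lambda\hat B\big)\tag{6}$$
errs with probability at most $\alpha$. The expected half-length is at most $z_\alpha\sigma+2\Lambda B$.

The interval (6) is valid for every population, and it has the oracle length to first order whenever no unit dominates. This includes experiments of a fixed small size, whose individual effects cannot be estimated consistently.

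If the smallest experiment has $m$ assignments, Theorem 3 requires $\alpha>1/(m-1)$, while Theorem 2(b) shows that $\alpha\ge1/m$ is necessary. For $\alpha=0.025$, balanced experiments of eight units ($m=70$) suffice. Those of six units ($m=20$) admit no finite limit.

**Remark 2.** No bound on the outcomes is needed because, under a constant effect, the range of the outcomes is almost impossible to hide. We have $\rho_j\ge R_j$ for all but at most two assignments. The proof spends the margin $\Lambda\hat B$ partly on the normal approximation and partly on those two assignments.

**Remark 3.** The constant $\Lambda$ is not optimized, and is about $10^4$ at $\alpha=0.025$. Theorem 3 determines the first-order price of exactness. For data analysis, the interval of Theorem 1 is the usable one.

## 7 Discussion and future directions

The CDs generated by the FRT with a sum statistic carry more structure than their definition requires. Because of reversibility, they can be multiplied and projected like posterior distributions, at a sharp cost that does not grow with the number of experiments. Fusion with a finite-sample guarantee therefore does not need a common effect.

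Several questions remain. First, it would be useful to know the smallest valid constant in (6), and what happens in the narrow range $1/m\le\alpha\le1/(m-1)$. Second, Proposition 1 does not cover rank statistics. Applying the Hodges–Lehmann estimator to the two groups of switched units in (4) does give a reversible CD, and its efficiency deserves study. Third, when effects vary within experiments, our limits concern the extreme effects in each experiment. Inference on the average effect then needs some further restriction, since a single unobserved potential outcome can move that average arbitrarily.

## References

Alon, N., Dinur, I., Friedgut, E. and Sudakov, B. (2004). Graph products, Fourier analysis and spectral techniques. *Geom. Funct. Anal.* 14, 913–940.

Balch, M. S., Martin, R. and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. *Proc. R. Soc. A* 475, 20180565.

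Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49, 486–507.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *J. R. Stat. Soc. B* 85, 1471–1491.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. *J. R. Stat. Soc. B* 78, 655–671.

Fay, M. P., Proschan, M. A. and Brittain, E. (2015). Combining one-sample confidence procedures for inference in the two-sample case. *Biometrics* 71, 146–156.

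Fisher, R. A. (1935). The fiducial argument in statistical inference. *Ann. Eugenics* 6, 391–398.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 935–952.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* 52. arXiv:2309.05482.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64, 1303–1317.

Li, J., Spertus, J. and Stark, P. B. (2025). Exact and conservative inference for the average treatment effect in stratified experiments with binary outcomes. arXiv:2508.03834.

Liu, H. and Yang, Y. (2020). Regression-adjusted average treatment effect estimates in stratified randomized experiments. *Biometrika* 107, 935–948.

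Luo, X., Dasgupta, T., Xie, M. and Liu, R. Y. (2021). Leveraging the Fisher randomization test using confidence distributions: inference, combination and fusion learning. *J. R. Stat. Soc. B* 83, 777–797. arXiv:2004.08472.

Martin, R. (2024). Which statistical hypotheses are afflicted with false confidence? arXiv:2404.16228.

Salmaso, L. (2003). Synchronized permutation tests in $2^k$ factorial designs. *Comm. Statist. Theory Methods* 32, 1419–1437.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the $t$-distribution. *Ann. Math. Statist.* 14, 35–44.

Singh, K., Xie, M. and Strawderman, W. E. (2005). Combining information from independent sources through confidence distributions. *Ann. Statist.* 33, 159–183.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Tritchler, D. (1984). On inverting permutation tests. *J. Amer. Statist. Assoc.* 79, 200–207.

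Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.* 116, 1898–1913.

Xie, M., Singh, K. and Strawderman, W. E. (2011). Confidence distributions and a unifying framework for meta-analysis. *J. Amer. Statist. Assoc.* 106, 320–333.

Zhu, K. and Liu, H. (2023). Pair-switching rerandomization. *Biometrics* 79, 2127–2142.

## Supplementary materials: Proof of results

### Proof of Proposition 1

Let $w$ be the observed assignment, $w'\ne w$ and $d=w-w'$. Under the hypothesis $\theta=t$, the imputed average of the two potential outcomes of unit $i$ is $Y_i(w)-t(w_i-\tfrac12)$. If $d_i\neq0$, then $w_i-\tfrac12=d_i/2$. Hence
$$T(\mathbf Y_t^{\rm imp},w)-T(\mathbf Y_t^{\rm imp},w')=\sum_id_i\,\varphi_i\{Y_i(w)-td_i/2\}.\tag{7}$$
This function of $t$ is continuous and decreases strictly from $+\infty$ to $-\infty$. Let $\xi(w,w')$ be its root. The assignment $w'$ contributes to $p^{L+}(t)$ exactly when $\xi(w,w')\le t$, and $w$ itself always contributes. This gives (3).

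Let $v_i=y_i+\theta/2$. Then (7) equals $\sum_id_i\varphi_i\{v_i-(t-\theta)d_i/2\}$. Interchanging $w$ and $w'$ replaces $d$ by $-d$, so it changes the sign of $t-\theta$ at the root. This gives (1).

With a fixed number of treated units, the difference in means on the imputed table is an increasing affine function of (2) with $\varphi_i(u)=u$. Its coefficients do not depend on the assignment. Solving (7) gives (4). ∎

### Proof of Theorem 1

Here $W$ denotes the joint assignment of all experiments, and $W'$ is drawn from its partners independently in each experiment. Two joint assignments are partners if they are partners in every experiment.

**Lemma 1.** Let $\mathcal E$ be a set of ordered pairs of partners that never contains both $(w,w')$ and $(w',w)$. Then, for $0\le\alpha\le1$,
$$P\big[P\{(W,W')\in\mathcal E\mid W\}\ge1-\alpha\big]\le\gamma+2(1-\gamma)\alpha .$$

*Proof.* The transition matrix from $W_j$ to $W_j'$ is
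$$K_j=\frac{J-F_j}{(1-\gamma_j)m_j},$$
where $J$ is the matrix of ones and $F_j$ indicates the pairs that are not partners. The matrix $J$ is positive semidefinite. The matrix $F_j$ is symmetric and nonnegative with row sums $\gamma_jm_j$, so its norm is at most $\gamma_jm_j$. Hence every eigenvalue of $K_j$ is at least $-\lambda$, where $\lambda=\gamma/(1-\gamma)$. Since $K_j$ is stochastic, its eigenvalues also have modulus at most one.

The eigenvalues of $K=K_1\otimes\dots\otimes K_M$ are products of eigenvalues of the $K_j$. A negative product has a negative factor, and its other factors have modulus at most one. So every eigenvalue of $K$ is at least $-\lambda$.

Let $A=\{w:P((w,W')\in\mathcal E\mid W=w)\ge1-\alpha\}$ and $\mu=P(W\in A)$. We may assume that $\mu>0$. Write $1_A=\mu+g$, where $Eg(W)=0$ and $Eg(W)^2=\mu(1-\mu)$. Since $K$ is symmetric and fixes constants,
$$P(W\in A,\,W'\in A)=\mu^2+E\{g(W)\,Kg(W)\}\ge\mu^2-\lambda\mu(1-\mu).$$

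On the other hand, $(W,W')$ is exchangeable, and at least one of $(W,W')$ and $(W',W)$ lies outside $\mathcal E$. Therefore
$$P(W\in A,\,W'\in A)\le2P\{W\in A,\ (W,W')\notin\mathcal E\}\le2\alpha\mu .$$
The two inequalities give $\mu\le(\lambda+2\alpha)/(1+\lambda)=\gamma+2(1-\gamma)\alpha$. ∎

For (a), take $\mathcal E=\{(w,w'):\xi(w,w')\in C\}$. If both $\xi(w,w')$ and $\xi(w',w)$ were in $C$, their midpoint would be in $C$. By (1) that midpoint is $\theta$, which is excluded. So Lemma 1 applies.

Taking $C=\{x:a^\top x>\psi\}$ gives
$$P\{H_a(\psi)\le\alpha\}\le\gamma+2(1-\gamma)\alpha\qquad(0\le\alpha\le1).\tag{8}$$
Since $\ell(\alpha)>\psi$ implies $H_a(\psi)\le\alpha$, this proves (b) for $\ell$. Replacing $a$ by $-a$ proves it for $u$.

For (c), the event $\{p_c^{L+}(\psi)\le\beta\}$ is empty if $\beta<\gamma$. Otherwise apply (8) with $\alpha=(\beta-\gamma)/\{2(1-\gamma)\}$. ∎

*Proof of Implications 3–6.* For 3, take $C=\{x:f(x)<f(\theta)\}$.

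For 4, generate the draws by applying the quantile function of $H_a$ to independent uniform variables. The $r$th smallest draw exceeds $\psi$ only if $H_a(\psi)\le U_{(r)}$. Now apply (8) given $U_{(r)}$, and use $EU_{(r)}=r/(K+1)$.

For 5, the weighted average of the $\xi_j$ itself satisfies (1), so Lemma 1 applies to the pairs for which it exceeds the common effect. Interchanging $W$ and $W'$ shifts all outcomes in a cell by the same constant, so the within-cell variation is unchanged.

For 6, (4) shows that $\xi_j(w,w')+\xi_j(w',w)$ is twice the average effect of the switched units. It is therefore at most $2\max_i\tau_{ij}$. Apply Lemma 1 to the pairs with $a^\top\xi>\sum_ja_j\max_i\tau_{ij}$. ∎

### Proof of Theorem 2

*Part (a).* All effects are zero. Experiment 0 has weight 1 and treats one of $m$ units. Of these units, $s$ have outcome 1 and the rest have outcome 0. With probability $s/m=\gamma+2(1-\gamma)\alpha$, the treated unit has outcome 1. In that case $\xi_0=0$ with probability $(s-1)/(m-1)=2\alpha$, and $\xi_0=1$ otherwise.

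Add $n$ copies of the following experiment, each with weight $1/(2n)$. There are one pair of units and $L\ge m$ clusters of $L$ units. One member of the pair and one whole cluster are treated, so there are $2L$ assignments. The first member of the pair has outcome 1, and all other units have outcome 0.

Let $e_j=1$ if that member is treated in copy $j$, and $e_j=-1$ otherwise. By (4), $\xi_j=e_j\eta_j$, where $\eta_j$ is independent of the data and
$$P(\eta_j=1)=\frac1{2L-1},\qquad P\Big(\eta_j=\frac1{L+1}\Big)=\frac{L-1}{2L-1},$$
with $\eta_j=0$ otherwise. Thus $E\eta_j\le2/(2L-1)$ and $E\eta_j^2\ge1/(2L-1)$. It follows that $\delta_L=E\eta_j/\operatorname{sd}(\eta_j)\to0$ as $L\to\infty$.

Let $q=P(\sum_{j=1}^n\xi_j\le0\mid\text{data})$. For fixed $L$, the Berry–Esseen theorem gives
$$q-\Phi\Big(-\delta_L\,n^{-1/2}\sum_{j=1}^ne_j\Big)\to0\quad\text{as }n\to\infty,$$
uniformly in the data. The variable $n^{-1/2}\sum e_j$ has mean zero and variance one. Taking $L$ large and then $n$ large, we obtain $q\le\frac12+\epsilon$ with probability at least $1-\epsilon$.

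The copies contribute at most $1/2$ in absolute value to $a^\top\xi$. So $H_a(0)=2\alpha q$ whenever the treated unit of experiment 0 has outcome 1. Since $2\alpha\le1$, the claim follows.

*Part (b).* Choose $j$ with $1/m_j=\gamma$ and fix $w\in\Omega_j$. Keep the other experiments fixed, and give experiment $j$ control outcomes $-tw$ and effect $t$. On the event $\{W_j=w\}$, which has probability $\gamma$, its observed outcomes are zero for every $t$. The conditional law of the limit $L$ therefore does not depend on $t$. Letting $a_jt\to-\infty$ gives $P(L>\psi\mid W_j=w)\to1$. ∎

*Verification of Example 3.* Let $I_j$ and $I_j'$ indicate that the unit with outcome 1 is treated under $W_j$ and $W_j'$. Then $\xi_j=(I_j-I_j')/k_j$. Given $W$, the $I_j'$ are asymptotically independent fair coins. Given also the $I_j'$, the $k_j$ are independent and, apart from the negligible exclusion of $k_j=0$, hypergeometric up to a bounded shift. Their means are $N/4+O(1)$ and their variances are asymptotic to $N/16$. Hence $k_j/k_l\to1$ in probability, and $P(k_j\ge k_l)\to1/2$ for $j\ne l$.

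If all $I_j=1$, then $H_a(0)\to2^{-M}$. Suppose instead that $I_l$ is the only zero. Up to an event of vanishing probability, $\sum\xi_j\le0$ in exactly two cases:

- $I_j'=1$ for all $j\neq l$;
- $I_l'=1$, exactly one other $I_j'$ is zero, and $k_j\ge k_l$.

So $H_a(0)\to2^{1-M}+(M-1)2^{-M-1}=(M+3)/2^{M+1}$. At most one $I_j$ is zero with probability $(M+1)/2^M$. ∎

### Two lemmas on normal approximation

The first lemma is a zero-bias coupling of the type introduced by Goldstein and Reinert (1997).

**Lemma 2.** Let $T$ be the centered sum of a simple random sample from a list with range $R$, and suppose that $\operatorname{Var}T>0$. There is a variable $T^*$, having a density and taking values in the convex hull of the support of $T$, such that $|T^*-T|\le R$ and
$$E\{Tf(T)\}=\operatorname{Var}(T)\,Ef'(T^*)\quad\text{for all Lipschitz } f .$$

*Proof.* Center the list $y_1,\dots,y_N$, and let $\mathcal S$ be the sample, of size $n$. Then $T=N^{-1}\sum_{i\in\mathcal S,\,l\notin\mathcal S}(y_i-y_l)$. Let $T_{il}$ be the sum of a random sample of size $n-1$ from the units other than $i$ and $l$. Let $U$ be an independent uniform variable. Pairing the terms $(i,l)$ and $(l,i)$ gives
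$$E\{Tf(T)\}=c\sum_{i\ne l}(y_i-y_l)^2\,Ef'\{T_{il}+Uy_i+(1-U)y_l\},$$
where $c$ does not depend on $f$. Taking $f(x)=x$ shows that $c\sum_{i\neq l}(y_i-y_l)^2=\operatorname{Var}T$.

Draw $(I,J)$ independently of $\mathcal S$, with probability proportional to $(y_I-y_J)^2$. Start from $\mathcal S\setminus\{I,J\}$. If it has $n$ elements, delete a random one. If it has $n-2$, add a random unit from outside $\mathcal S$. The result $\mathcal S^\circ$ is a uniform sample of size $n-1$ from the units other than $I$ and $J$. Put
$$T^*=\sum_{i\in\mathcal S^\circ}y_i+Uy_I+(1-U)y_J .$$
This is a convex combination of two possible values of $T$. In every case, $T^*-T$ is a difference of two numbers in $[\min y,\max y]$. ∎

In the setting of Section 5, put
$$X_j=a_j(\hat\theta_j-\theta_j),\qquad X=\sum_jX_j,\qquad Q=\sum_j\frac{X_j^2-\sigma_j^2}{N_j-2}.$$
The variable $X_j$ is $a_j/h_j$ times the centered sum of the control potential outcomes over the treated units. The analysis of variance identity $(N_j-2)s_j^2=(N_j-1)S_j^2-h_j(\hat\theta_j-\theta_j)^2$ gives
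$$\hat\sigma^2=\sigma^2-Q.\tag{9}$$
Since both arms have at least two units, $h_j\le N_j/4$ and $m_j\ge N_j(N_j-1)/2$. Therefore
$$|X_j|\le|a_j|R_j\le h_jB,\qquad\frac{h_j}{N_j-2}\le\frac12,\qquad\frac{h_j}{m_j}\le\frac16,\qquad m_j\ge6.\tag{10}$$

**Lemma 3.** Suppose that $\sigma=1$, $z\ge0$ and $zB\le0.1$. Then $Z=X+z|Q|$ satisfies
$$\sup_x|P(Z\le x)-\Phi(x)|\le2.3(1+z)B .$$

*Proof.* We adapt the argument for bounded zero-bias couplings in Chen et al. (2011, Chapter 5). Put $\eta=zB$. By (10), $|\partial Q/\partial X_j|\le B$ on the convex hull of the support. So $Z$ is an increasing, piecewise quadratic function of each $X_j$, with slope in $[1-\eta,1+\eta]$. Also
$$EQ^2\le\sum_j\frac{EX_j^4}{(N_j-2)^2}\le\frac{B^2}4,$$
which gives $E|Z-X|\le\eta/2$ and $E|Z|\le1.05$.

Choose an index $j$ with probability $\sigma_j^2$, and replace $X_j$ by the variable $X_j^*$ of Lemma 2, constructed independently of the other experiments. Call the resulting value $Z^*$. Then $|Z^*-Z|\le1.1B$.

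The Stein equation $f'(t)-tf(t)=1\{t\le x\}-\Phi(x)$ has a solution with $|f|\le\sqrt{2\pi}/4<0.63$ and $|f'|\le1$ (Chen et al., 2011, Lemma 2.3). Apply Lemma 2 and the chain rule to each $E\{X_jf(Z)\}$, conditionally on the other experiments, and sum over $j$. This gives
$$|E\{Xf(Z)\}-Ef'(Z^*)|\le\eta .$$
Moreover,
$$|E\{(Z-X)f(Z)\}|\le0.315\eta,\qquad|E\{Z^*f(Z^*)-Zf(Z)\}|\le1.1B(1.05+0.63).$$
Adding the three bounds,
$$|P(Z^*\le x)-\Phi(x)|=|E\{f'(Z^*)-Z^*f(Z^*)\}|\le1.315\eta+1.85B .$$
The normal density is below $0.4$, so passing from $Z^*$ to $Z$ adds at most $0.44B$. ∎

### Proof of Proposition 2

*Part (a).* We drop the index $j$. Given $k$, the switched units are independent simple random samples of size $k$ from the two arms. The count $k$ is independent of the data. So, given the data and $k$, $\xi$ has mean $\hat\theta$ and variance
$$(1/k-1/N_1)s_{(1)}^2+(1/k-1/N_0)s_{(0)}^2,\tag{11}$$
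where $s_{(1)}^2$ and $s_{(0)}^2$ are the sample variances of the arms. Both have mean $S^2$, so (11) has mean $cS^2/h$.

The count $k$ is a hypergeometric variable with mean $h$, conditioned to be positive. Before conditioning, Vandermonde's identity gives
$$E\frac1{(k+1)\cdots(k+r)}=\prod_{i=1}^r\frac{N+i}{(N_1+i)(N_0+i)}\le h^{-r}.\tag{12}$$
Conditioning on $k\ge1$ can only lower the left side. For $k\ge1$,
$$\frac1k\le\frac2{k+1},\qquad\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)} .$$
These give the upper bounds on $c$. The lower bound follows from Jensen's inequality, since $E(1/k)\ge1/Ek=(1-1/m)/h$.

*Part (b).* Let $V_a$ be the variance of $H_a$. By Chebyshev's inequality, $\ell(\alpha)$ and $u(\alpha)$ lie within $\sqrt{V_a/\alpha}$ of $\hat\psi$. By (a), $E\sqrt{V_a}\le\sqrt3\,\sigma$.

*Part (c).* Rescale so that $\sigma=1$. The first claim is Lemma 3 with $z=0$.

For the second, let $V_j$ be $a_j^2$ times (11), and put $V=\sum V_j$. Then $EV=\sigma_c^2\in[2/3,3]$. For $k\ge1$,
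$$\frac1{k^2}\le\frac6{(k+1)(k+2)},\qquad\frac1{k^2}\le\frac1{(k+1)(k+2)}+\frac{20}{(k+1)(k+2)(k+3)} .$$
With (10) and (12), these give
$$Ek^{-2}\le6h^{-2},\qquad\operatorname{Var}(1/k)\le h^{-2}+20h^{-3}-(1-1/m)^2h^{-2}\le21h^{-3}.$$

For centered $y$, we have $(N_1-1)s_{(1)}^2=\sum_{\mathcal S}y_i^2-N_1\bar y_{\mathcal S}^2$, where $\mathcal S$ is the treated set. Each of the two terms has variance at most $N_1R^2S^2$. Hence $\operatorname{Var}s_{(1)}^2\le16R^2S^2/h$, and the same holds for $s_{(0)}^2$. Since $k$ is independent of the data and $S\le R$, it follows that
$$\operatorname{Var}V_j\le C\,a_j^4R_j^2S_j^2/h_j^3\le CB^2\sigma_j^2$$
for an absolute constant $C$. So $V-\sigma_c^2\to0$ in probability.

Given the data and all the $k_j$, the variable $a^\top\xi-\hat\psi$ is a sum of independent centered sample sums. Those from experiment $j$ are drawn from lists of range at most $Bh_j/k_j$. Couple one summand by Lemma 2, choosing it with probability proportional to its variance. This produces a zero-bias coupling of the total.

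A standardized variable $G$ with zero-bias coupling $G^*$ is within Wasserstein distance $2E|G^*-G|$ of the standard normal law (Chen et al., 2011, Theorem 4.1). Here that distance is at most
$$2BV^{-3/2}\sum_jV_jh_j/k_j .$$
The sum has expectation at most $\sum_j2a_j^2S_j^2h_jEk_j^{-2}\le12$, so the distance tends to zero in probability. The conditional law of $a^\top\xi$ therefore approaches $N(\hat\psi,\sigma_c^2)$ in Kolmogorov distance, in probability. Averaging over the $k_j$ completes the proof. ∎

### Proof of Theorem 3

The bound on the length follows from $E\hat\sigma^2=\sigma^2$ and $\rho_j\le2R_j$. Write $z=z_\alpha$. Replacing $a$ by $-a$ if necessary, it suffices to show that
$$\mathcal F=\{X>z\hat\sigma+\Lambda\hat B\}$$
has probability at most $\alpha$.

We use induction on $M$, holding $\Lambda$ fixed and treating $\gamma$ as an upper bound on the $1/m_j$. If $M=0$ or $\sigma=0$, then $\mathcal F$ is empty. Otherwise rescale so that $\sigma=1$, and choose $j$ with $|a_j|R_j/h_j=B$.

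Consider the two intervals spanned by the control potential outcomes of the two arms of experiment $j$. Their lengths sum to $\rho_j$, and together they contain the smallest and largest outcomes. If they intersect, then $\rho_j\ge R_j$, and hence $\hat B\ge B$. If they do not, the treated units are exactly those with the largest outcomes, or exactly those with the smallest.

Let $\mathcal A_+$ and $\mathcal A_-$ be these two exceptional events, labeled so that $X_j>0$ on $\mathcal A_+$ and $X_j<0$ on $\mathcal A_-$. Each consists of at most one value of $W_j$. Put
$$B_0=\frac{\alpha}{14(1+z)},$$
so that $\Lambda B_0=(\alpha-\gamma-\alpha\gamma)^{-1/2}\ge1$.

*Case 1: $B>B_0$.* Outside $\mathcal A_+\cup\mathcal A_-$, the event $\mathcal F$ implies $X>\Lambda B_0$. By Chebyshev's inequality, this has probability at most $\alpha-\gamma-\alpha\gamma$.

On $\mathcal A_-$, deleting experiment $j$ increases $X$ and does not increase $\hat\sigma$ or $\hat B$. So $\mathcal F$ implies the corresponding error event for the other $M-1$ experiments. That event is independent of $W_j$ and, by induction, has probability at most $\alpha$. Counting all of $\mathcal A_+$ as an error,
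$$P(\mathcal F)\le(\alpha-\gamma-\alpha\gamma)+\gamma\alpha+\gamma=\alpha .$$

*Case 2: $B\le B_0$.* Now $zB\le0.1$, so Lemma 3 applies with error $\varepsilon=2.3(1+z)B$. By (9), $\hat\sigma\ge1-|Q|$. Hence $\mathcal F$ implies $Z>z+\Lambda\hat B$, and
$$P(\mathcal F)\le P(Z>z+\Lambda B)+\sum_\pm P(\mathcal A_\pm,\ z<Z\le z+\Lambda B).\tag{13}$$
Put $\Delta=\Phi(z+\Lambda B)-\Phi(z)$. The first term in (13) is at most $\alpha-\Delta+\varepsilon$.

Conditioning on a value of $W_j$ amounts to replacing $X_j$ by a constant. By (10), this changes $Z$ by at most $1.1\cdot2h_jB$. Therefore, for every $w$,
$$P(z<Z\le z+\Lambda B\mid W_j=w)\le\Delta+2\varepsilon+1.76\,h_jB .$$
Using $2/m_j\le1/3$ and $h_j/m_j\le1/6$ in (13), we obtain
$$P(\mathcal F)\le\alpha-\tfrac23\Delta+\tfrac53\varepsilon+0.59B\le\alpha-\tfrac23\Delta+4.5(1+z)B .$$

The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. So
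$$\Delta\ge\alpha\big(1-e^{-\sqrt{2/\pi}\,\Lambda B}\big)\ge\frac\alpha2\min(\Lambda B,1)\ge\frac{\alpha B}{2B_0}=7(1+z)B .$$
Since $\tfrac23\cdot7>4.5$, we conclude that $P(\mathcal F)\le\alpha$. ∎
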